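# Estimating Matrix Spatio-Temporal Autoregressions from Logarithmically Many Days without Weak Cross-Sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intraday trading volumes form a matrix time series with many entries, few days, and strong dependence within each day. We study the spatio-temporal autoregression of Dou, He, Tiwari and Yao for $p\times q$ matrices, with unknown weight matrices that are contractive but may be dense. The innovations are martingale differences with bounded average variance. They must contain a nondegenerate component, uncorrelated with the rest, whose operator norm is of the same order as that of white noise. Their entries are otherwise arbitrarily dependent. The data may also carry a pattern of rank $r$ that changes freely from day to day.

For $p\asymp q\asymp d$ and $n$ days, we show that the transition matrix can be estimated consistently, in average squared error per equation and in polynomial time, whenever $n/\log d\to\infty$ and $r/d\to0$. The contemporaneous and lagged coefficients can be estimated separately if the contemporaneous weights are traceless and the lagged coefficient has a bounded inverse. For $p=q$ a power of two, both growth conditions are necessary. If moreover the whole innovation obeys the operator norm bound, the minimax rate for the separate coefficients is $\log d/n+r/d$, and our polynomial-time estimator attains it up to a logarithmic factor.

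## 1 Introduction

A trading desk that records volumes for $q$ stocks in $p$ intraday intervals obtains one $p\times q$ matrix each day. Dou et al. (2025) write this matrix as $V_t=S_t+X_t$, where $S_t$ is an evolving intraday pattern. They model the anomaly by

$$X_t=A_0X_tB_0'+A_1X_{t-1}B_1'+E_t. \tag{1.1}$$

The covariance of $E_t$ is left unrestricted, as the data require: news moves many stocks and intervals at once. Their application fits 300 series on 60 days. Their theory, however, needs banded weight matrices and a number of days exceeding $(p\vee q)^2$ for consistency and $(p\vee q)^{11}$ for asymptotic normality.

The usual way to work with few days is to pool across entries. If the entries of $E_t$ are weakly dependent, each day supplies about $pq$ observations. If they are arbitrarily dependent, a day appears to be a single observation, while the weight matrices have $2(p^2+q^2)$ entries. This paper asks how many days are then needed. For comparable $p$ and $q$, the answer is logarithmic in the dimension.

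We assume that the weights are contractive and that the innovations are martingale differences with bounded average variance. We also assume that they contain a nondegenerate component of operator norm $O(\sqrt d)$, where $d=p\vee q$, which is uncorrelated with the rest. This is a condition on singular values and does not ask for independence. The component may be generated by $O(\log d)$ random bits, and its covariance may have an eigenvalue of order $pq$. The pattern $S_t$ can be any adapted sequence of rank at most $r$. Loss is measured by squared coefficient error, averaged over the $pq$ equations. For $p\asymp q$ we prove the following.

- A convex program estimates the transition matrix consistently whenever $n/\log d\to\infty$ and $r/d\to0$. No bandwidth, ordering of the variables, mixing condition or rolling mean is used (Theorem 1).
- If $A_0$ and $B_0$ are traceless and $B_1\otimes A_1$ has a bounded inverse, the same holds for $B_0\otimes A_0$ and $B_1\otimes A_1$ separately, despite the endogeneity in (1.1) (Theorem 2).
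- For $p=q$ a power of two, both growth conditions are necessary. When the whole innovation has operator norm $O(\sqrt d)$, the minimax rate in the setting of Theorem 2 is $\log d/n+r/d$. Without any operator norm condition, a number of days of order $d$ can be needed (Theorem 3).

Earlier theory uses restrictions of two kinds. The first is on the coefficients. Vector spatio-temporal models have been treated with diagonal, banded or sparse coefficients (Dou et al., 2016; Gao et al., 2019; Reuvers and Wijler, 2024). Under sparsity, logarithmic dependence on the dimension is familiar, also with heavy tails (Wang and Tsay, 2023). For the matrix autoregression of Chen et al. (2021), Jiang et al. (2025) consider banded and sparse coefficients.

The second kind is on the noise. Xu et al. (2026) obtain oracle rates for regularized matrix autoregressions with Gaussian innovations and a separable covariance. For Gaussian data with bounded covariance eigenvalues, the Kronecker covariance bound of Tsiligkaridis and Hero (2013) is of order $1/n$ in our normalization. Spatial panel methods that allow common shocks model them by factors (Kuersteiner and Prucha, 2020; Bai and Chen, 2026). We know of no earlier consistency result for dense weight matrices and logarithmically many days that leaves the dependence within a day this free.

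Several tools are borrowed. The rearrangement of a Kronecker product is due to Van Loan and Pitsianis (1993). Tsiligkaridis and Hero (2013) penalized its nuclear norm, and we analyse the penalty as in Negahban and Wainwright (2011). Spectral truncation appears in Minsker (2018), and removing low-rank effects by a nuclear norm in Moon and Weidner (2018). Our constraint set is a two-sided version of the unit ball of the Haagerup norm (Paulsen, 2002), whose semidefinite description is due to Watrous (2009). The lower bounds use Pauli matrices, known in low-rank recovery from Gross (2011).

Section 2 treats the transition matrix, and Section 3 separates the contemporaneous and lagged effects. Section 4 gives the lower bounds. The proofs are in the supplementary material.

*Notation.* Let $N=pq$, $d=p\vee q\ge2$ and $m=p\wedge q$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a $p\times q$ data matrix $Y$ with singular values $\sqrt d\,y_1\ge\dots\ge\sqrt d\,y_m$, put

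$$|Y|_\infty=y_1,\qquad |Y|_1=\frac1m\sum_iy_i,\qquad |Y|_2^2=\frac1m\sum_iy_i^2=\frac{\|Y\|_F^2}{N}.$$

Let $\langle Y,Z\rangle={\rm tr}(Y'Z)/N$, so that $|\langle Y,Z\rangle|\le|Y|_1|Z|_\infty$, and let $Y\odot Z={\rm vec}(Y){\rm vec}(Z)'$. An $N\times N$ matrix acts on $Y$ through ${\rm vec}(Y)$.

For a square coefficient matrix $A$, let $\tau(A)$ be its trace divided by its order, and put $\|A\|_{\rm av}^2=\tau(A'A)$. Let $\mathcal R$ be the linear rearrangement with $\mathcal R(B\otimes A)={\rm vec}(A){\rm vec}(B)'$. The Kronecker rank of $H$ is the rank of $\mathcal R(H)$. Define

$$\|H\|_{\otimes,1}=N^{-1/2}\|\mathcal R(H)\|_*,\qquad \|H\|_{\otimes,\infty}=N^{-1/2}\|\mathcal R(H)\|.$$

Then $|\tau(H'\Xi)|\le\|H\|_{\otimes,1}\|\Xi\|_{\otimes,\infty}$. Constants hidden in $\lesssim$ depend only on $\kappa$ and $\rho$ below.

## 2 Spatio-temporal regression with dense weight matrices

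### 2.1 Models

We observe $V_t=S_t+X_t$ for $t=0,\dots,n$, where $X_t$ satisfies (1.1) for $t\in\mathbb Z$. With $C_k=B_k\otimes A_k$, the reduced form is

$$X_t=\Phi X_{t-1}+U_t,\qquad \Phi=(I-C_0)^{-1}C_1,\qquad U_t=(I-C_0)^{-1}E_t. \tag{2.1}$$

Let $(\mathcal F_t)$ be a filtration, and write $\mathbb E_t$ for expectation given $\mathcal F_t$. Fix $\kappa\ge1$ and $\rho\in(0,1)$.

**Condition 1.** $\|C_0\|+\|C_1\|\le\rho$, and $X_t=\sum_{h\ge0}\Phi^hU_{t-h}$.

**Condition 2.** $E_t=G_t+F_t$, where $G_t$ and $F_t$ are martingale differences with $\mathbb E_{t-1}(G_t\odot F_t)=0$. Moreover:

(i) $|G_t|_\infty\le\kappa$ and $\mathbb E_{t-1}(G_t\odot G_t)\succeq\kappa^{-1}I$;

(ii) $\mathbb E|F_t|_2^2\le\kappa$;

(iii) $S_t$ is $\mathcal F_t$-measurable and has rank at most $r$, where $1\le r\le m$.

The decomposition of $E_t$ is not observed. Part (ii) bounds only the average variance of the entries of $F_t$. Part (iii) allows a pattern of any size and any time variation. A level for each stock plus a common intraday shape has rank two.

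For an example, let $E_t$ be the sum of a standard Gaussian matrix $Z_t$ and any martingale difference with bounded average variance, with $Z_t$ independent of that term and of the past. Take $G_t=Z_t1\{|Z_t|_\infty\le c\}$ for a large absolute constant $c$. By symmetry $G_t$ has mean zero and a scalar covariance matrix, which is at least $I/2$. It is uncorrelated with $E_t-G_t$. In particular, Condition 2 covers i.i.d. Gaussian innovations with every covariance $\Sigma\succeq I$ such that ${\rm tr}\,\Sigma=O(N)$.

### 2.2 Estimation

The estimator rests on one identity. The matrix $\mathcal R(Y\odot Z)$ has entries $Y_{ij}Z_{kl}$, with rows indexed by $(i,k)$ and columns by $(j,l)$. It is therefore a Kronecker product of $Y$ and $Z$, and

$$\|Y\odot Z\|_{\otimes,\infty}=\sqrt{d/m}\;|Y|_\infty|Z|_\infty. \tag{2.2}$$

So, after rearrangement, one day's contribution to the Yule–Walker equations is bounded as soon as the singular values are bounded, whatever the dependence among the entries. We enforce this by clipping.

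**Clipping and loss.** Let $\psi_a(Y)$ be $Y$ with each $y_i$ replaced by $y_i\wedge a$. Define

$$\ell_a(Y)=\max_{|Z|_\infty\le a}\Big\{\langle Z,Y\rangle-\tfrac12|Z|_2^2\Big\}. \tag{2.3}$$

The maximum is attained at $Z=\psi_a(Y)$. Thus $\ell_a$ is Huber's loss averaged over the $y_i$. It is convex, and $a$-Lipschitz for $|\cdot|_1$.

**Constraint.** Let $\mathcal K$ be the set of matrices $\sum_jB_j\otimes A_j$ for which

$$\sum_jA_jA_j',\quad\sum_jA_j'A_j,\quad\sum_jB_jB_j',\quad\sum_jB_j'B_j\quad\text{are all}\ \preceq I.$$

Stack ${\rm vec}(A_j)$ and ${\rm vec}(B_j)$ into a vector $w_j$. The four sums and $\sum_jB_j\otimes A_j$ are linear in $\sum_jw_jw_j'$, which is an arbitrary positive semidefinite matrix. Hence $\mathcal K$ is compact, convex and described by semidefinite constraints.

**Estimator.** For levels $L\ge M$, put $Y_t=\psi_L(V_t)$ and

$$Q(\Psi)=\frac1n\sum_{t=1}^n\ell_M(Y_t-\Psi Y_{t-1}),\qquad \delta=\Big(\frac{d\log d}{mn}\Big)^{1/2},\qquad\mu=100ML\delta.$$

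Define

$$\hat\Phi_{M,L}\in\arg\min_{\Psi\in\mathcal K}\big\{Q(\Psi)+\mu\|\Psi\|_{\otimes,1}\big\}. \tag{2.4}$$

This is a semidefinite program of size polynomial in $n$ and $d$. Solving it to additive accuracy $\zeta$ adds $O(\zeta)$ to the bounds below.

### 2.3 Asymptotic properties

Put $M_0=4\kappa/(1-\rho)^2$. The mass removed by clipping is measured by

$$T_a(Y)=|Y-\psi_a(Y)|_1=\frac1m\sum_i(y_i-a)_+,\qquad\bar T(a)=\frac1{n+1}\sum_{t=0}^n\mathbb E\,T_a(X_t).$$

The next proposition takes the place of a restricted eigenvalue assumption.

**Proposition 1.** *Assume Conditions 1 and 2, and let $L\ge M\ge M_0$. There is a random variable $\Lambda\ge0$ such that, with probability at least $1-d^{-2}$, for all $\Psi\in\mathcal K$,*

$$Q(\Psi)-Q(\Phi)\ge\frac{\|\Psi-\Phi\|_{\rm av}^2}{8\kappa}-\frac\mu2\|\Psi-\Phi\|_{\otimes,1}-\Lambda. \tag{2.5}$$

*It satisfies*

$$\mathbb E\Lambda\lesssim M\bar T(L)+ML\,r/m+\bar T(M/4)+L\bar T(M/4). \tag{2.6}$$

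*The last term can be replaced by $n^{-1/2}$ in two cases: if each $E_t$ is conditionally symmetric given $\mathcal F_{t-1}$, or if the $E_t$ are identically distributed and each is independent of $\mathcal F_{t-1}$.*

Let $\varepsilon=\delta+r/m$ and $\eta=\sup_t\mathbb E|F_t|_1$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $\varepsilon\le1/2$.*

*(i) Let $J=\lceil\frac14\log_2(1/\varepsilon)\rceil$, and let $\hat\Phi$ be the average of $\hat\Phi_{M,M}$ over $M=2M_0,4M_0,\dots,2^JM_0$. Then*

$$\mathbb E\|\hat\Phi-\Phi\|_{\rm av}^2\lesssim1/\log(1/\varepsilon).$$

*(ii) In either of the two cases at the end of Proposition 1, the choice $M=M_0\varepsilon^{-1/4}$, $L=M_0\varepsilon^{-1/2}$ gives*

$$\mathbb E\|\hat\Phi_{M,L}-\Phi\|_{\rm av}^2\lesssim\varepsilon^{1/4}.$$

*(iii) The choice $M=L=M_0$ gives*

$$\mathbb E\|\hat\Phi_{M,L}-\Phi\|_{\rm av}^2\lesssim\delta^2\log(1/\delta)+r/m+\eta.$$

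**Remark 1.** For $p\asymp q$ we have $\delta^2\asymp\log d/n$. Part (i) then gives consistency over the whole class when $n/\log d\to\infty$ and $r/d\to0$. Part (ii) includes the Gaussian example of Section 2.1. Part (iii) is useful when $F_t$ is absent or consists of common factors: if $F_t$ has rank at most $r_F$, with loadings that may change daily, then $\eta\le(\kappa r_F/m)^{1/2}$. We do not claim that the rates in (i) and (ii) are optimal.

**Remark 2.** Dou et al. (2025) use an unnormalized loss and also derive a limit distribution. Our results concern the average error per equation, and we give no limit distribution.

## 3 Contemporaneous and lagged weight matrices

### 3.1 Models

Separating $C_0$ from $C_1$ needs restrictions, as it does for vector panels (de Paula et al., 2025). Without bands, a zero diagonal in $A_0$ is not enough. Suppose that $A_0$ is strictly triangular, as in the intraday application, and put $D=(I-cA_0)^{-1}$. Then

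$$(DA_0,\ B_0-cI,\ DA_1,\ B_1,\ DE_t)$$

generates the same process for every $c$, and $DA_0$ is again strictly triangular. Fixing the trace of $B_0$ removes this freedom.

**Condition 3.** ${\rm tr}\,A_0={\rm tr}\,B_0=0$, and $C_1$ is invertible with $\|C_1^{-1}\|\le\kappa$.

The second part says that the lagged matrix is a strong instrument. Let $\mathcal M$ be the set of pairs of Kronecker products $(C_0,C_1)$ that obey Conditions 1 and 3.

### 3.2 Estimation

The inverse transition matrix has Kronecker rank at most two:

$$\Theta=\Phi^{-1}=B_1^{-1}\otimes A_1^{-1}-(B_1^{-1}B_0)\otimes(A_1^{-1}A_0). \tag{3.1}$$

Starting from any estimate $\hat\Phi$, we use (3.1) as follows. All distances are in $\|\cdot\|_{\rm av}$.

1. Raise the singular values of $\hat\Phi$ to at least $1/(2\kappa)$ and invert, obtaining $\hat\Theta$.
2. Find a best approximation $\Theta_2$ to $\hat\Theta$ of Kronecker rank at most two. Let $\mathcal A$ and $\mathcal B$ be the spans of its $p\times p$ and $q\times q$ factors.
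3. Take $n^{-1}$-nets of the balls of radius $\kappa$ in $\mathcal A$ and $\mathcal B$. For each pair of net points, move the singular values of both to the nearest points of $[1,\kappa]$ and invert. This gives $O(n^4)$ candidates $\tilde C_1=\tilde B_1\otimes\tilde A_1$.
4. For each candidate, let $\tilde C_0$ be nearest to $I-\tilde C_1\hat\Theta$ among Kronecker products with traceless factors and $\|\tilde C_0\|_{\rm av}\le1$. Return the pair $(\hat C_0,\hat C_1)$ with the smallest distance.

Step 4 is an orthogonal projection followed by a singular value decomposition, so the procedure runs in polynomial time.

### 3.3 Asymptotic properties

**Theorem 2.** *Assume Conditions 1–3.*

*(i) The procedure of Section 3.2 satisfies*

$$\|\hat C_0-C_0\|_{\rm av}+\|\hat C_1-C_1\|_{\rm av}\lesssim\|\hat\Phi-\Phi\|_{\rm av}+n^{-1}.$$

*Hence each bound of Theorem 1 holds also for $\hat C_0$ and $\hat C_1$.*

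*(ii) Take $M=L=M_0$, and let $(\check C_0,\check C_1)$ minimize $Q\{(I-\tilde C_0)^{-1}\tilde C_1\}$ over $(\tilde C_0,\tilde C_1)\in\mathcal M$. Then*

$$\mathbb E\big(\|\check C_0-C_0\|_{\rm av}^2+\|\check C_1-C_1\|_{\rm av}^2\big)\lesssim\delta^2+r/m+\eta.$$

The estimator in (ii) avoids the factor $\log(1/\delta)$. We do not claim that it can be computed in polynomial time.

## 4 Lower bounds

Throughout this section $p=q=d\ge8$ is a power of two, $\kappa\ge8$ and $\rho\ge1/2$. The minimax risk of a parameter over a class of models refers to the loss $\|\cdot\|_{\rm av}^2$. For the pair $(C_0,C_1)$ the two losses are added.

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties.*

*(i) Over the models obeying Conditions 1–3 with $F_t=0$, the minimax risks of $\Phi$ and of $(C_0,C_1)$ are at least*

$$c\min\{1,\ \log d/n+r/d\}.$$

*The bound $c\min\{1,\log d/n\}$ holds for $C_0$ even if $S_t=0$ and $C_1$ is known.*

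*(ii) If $n\le\log_2d-2$, the minimax risk of $\Phi$ under Conditions 1 and 2 is at least $c$. This holds even if $S_t=0$ and the $E_t$ are i.i.d. from a known law with uncorrelated $\pm1$ entries.*

*(iii) Suppose the bound $|G_t|_\infty\le\kappa$ is removed from Condition 2. If $n\le d/4-1$, the minimax risk of $\Phi$ is at least $c$, even for i.i.d. innovations with identity covariance and $S_t=0$.*

Combining Theorems 1–3 gives the following.

**Corollary 1.** *Under Conditions 1 and 2, the minimax risk of $\Phi$ tends to zero if and only if $n/\log d\to\infty$ and $r/d\to0$. Under Conditions 1–3 the same is true of $(C_0,C_1)$. If in addition $F_t=0$, the minimax risk of $(C_0,C_1)$ is of exact order $\min\{1,\log d/n+r/d\}$.*

**Remark 3.** The models used in Theorem 3 are not Gaussian. We do not know whether the logarithm is needed for Gaussian innovations with arbitrary covariance.

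## Supplementary material

We first state three lemmas. They are proved in Section E.

**Lemma 1.** *Let $\Psi\in\mathcal K$. Then $\Psi'\in\mathcal K$, and $|\Psi Y|_a\le|Y|_a$ for $a=1,2,\infty$. For every $H$, both $\|\Psi H\|_{\otimes,1}$ and $\|H\Psi\|_{\otimes,1}$ are at most $\|H\|_{\otimes,1}$. Under Condition 1, $\Phi\in\rho\mathcal K$ and $(I-C_0)^{-1}\in(1-\rho)^{-1}\mathcal K$.*

**Lemma 2.** *$T_a(Y)$ is the $|\cdot|_1$-distance from $Y$ to $\{Z:|Z|_\infty\le a\}$. If $S$ has rank at most $r$, then*

$$|X-\psi_a(X+S)|_1\le3T_a(X)+4ar/m.$$

**Lemma 3.** *Let $(C_0,C_1)\in\mathcal M$. Let $\tilde C_1$ be a Kronecker product with $\|\tilde C_1\|\le1$ and $\|\tilde C_1^{-1}\|\le\kappa^2$. Let $\tilde C_0=\tilde B_0\otimes\tilde A_0$ have traceless factors and $\|\tilde C_0\|_{\rm av}\le1$. Then*

$$\|\tilde C_0-C_0\|_{\rm av}+\|\tilde C_1-C_1\|_{\rm av}\lesssim\|I-\tilde C_0-\tilde C_1\Theta\|_{\rm av}.$$

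By Lemma 1 and Minkowski's inequality, $\mathbb E|U_t|_2^2\lesssim1$ and $\mathbb E|X_t|_2^2\lesssim1$.

We also use the matrix Azuma inequality (Tropp, 2012, Theorem 7.1, applied to the self-adjoint dilation). If $D_1,\dots,D_n$ are $d_1\times d_2$ martingale differences with $\|D_t\|\le b$, then

$$\mathbb P\Big(\Big\|\frac1n\sum_tD_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\{-nx^2/(8b^2)\}. \tag{S.1}$$

### A Proof of Proposition 1

Let $\Delta=\Psi-\Phi$, so $\Delta\in2\mathcal K$. Put

$$\tilde G_t=(I-C_0)^{-1}G_t,\qquad\kappa_1=\frac{2\kappa}{1-\rho},\qquad M'=M-\kappa_1\ge M/2.$$

By Lemma 1, $|\tilde G_t|_\infty\le\kappa_1/2$ and $|\Delta\tilde G_t|_\infty\le\kappa_1$. Since $\|I-C_0\|\le2$, we also have $\mathbb E_{t-1}(\tilde G_t\odot\tilde G_t)\succeq(4\kappa)^{-1}I$. Write

$$R_t=X_t-Y_t,\qquad P_t=\psi_{M'}(U_t),\qquad b_t=\mathbb E_{t-1}P_t.$$

*Step 1: a bound for one day.* We have $Y_t-\Phi Y_{t-1}=U_t-R_t+\Phi R_{t-1}$. As $\ell_M$ is $M$-Lipschitz,

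$$\ell_M(Y_t-\Psi Y_{t-1})-\ell_M(Y_t-\Phi Y_{t-1})\ge\ell_M(U_t-\Delta Y_{t-1})-\ell_M(U_t)-2M(|R_t|_1+|R_{t-1}|_1). \tag{A.1}$$

The matrix $Z=P_t-\Delta\tilde G_{t-1}$ has $|Z|_\infty\le M$, so it is admissible in (2.3). This choice lets the unobserved $\tilde G_{t-1}$ act as an instrument. Expanding gives

$$\langle Z,U_t\rangle-\tfrac12|Z|_2^2=\ell_{M'}(U_t)-\langle\Delta\tilde G_{t-1},U_t-P_t\rangle-\tfrac12|\Delta\tilde G_{t-1}|_2^2.$$

The middle term is at most $\kappa_1T_{M'}(U_t)$ in absolute value. Also

$$\ell_M(U_t)-\ell_{M'}(U_t)=\int_{M'}^MT_a(U_t)\,da\le\kappa_1T_{M'}(U_t).$$

Therefore

$$\ell_M(U_t-\Delta Y_{t-1})-\ell_M(U_t)\ge q_{t-1}(\Delta)-\langle P_t,\Delta Y_{t-1}\rangle-2\kappa_1T_{M'}(U_t), \tag{A.2}$$

where

$$q_t(\Delta)=\big\langle\Delta\tilde G_t,\ \Delta(Y_t-\tilde G_t/2)\big\rangle=\tau(\Delta'\Delta\,\Gamma_t),\qquad\Gamma_t=\tilde G_t\odot(Y_t-\tilde G_t/2).$$

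*Step 2: curvature.* Write

$$Y_t=\Phi X_{t-1}+\tilde G_t+(I-C_0)^{-1}F_t-R_t.$$

Given $\mathcal F_{t-1}$, the matrix $\tilde G_t$ has mean zero and is uncorrelated with $F_t$. Using a regular conditional distribution, we obtain for all $\Delta\in2\mathcal K$ simultaneously

$$\begin{aligned}\mathbb E_{t-1}q_t(\Delta)&=\tfrac12\mathbb E_{t-1}|\Delta\tilde G_t|_2^2-\mathbb E_{t-1}\langle\Delta\tilde G_t,\Delta R_t\rangle\\&\ge\frac{\|\Delta\|_{\rm av}^2}{8\kappa}-2\kappa_1\mathbb E_{t-1}|R_t|_1.\end{aligned} \tag{A.3}$$

*Step 3: fluctuations.* Define

$$\Xi_1=\frac1n\sum_{t=0}^{n-1}(\Gamma_t-\mathbb E_{t-1}\Gamma_t),\qquad\Xi_2=\frac1n\sum_{t=1}^n(P_t-b_t)\odot Y_{t-1}.$$

Both are averages of martingale differences. By (2.2), each summand has $\|\cdot\|_{\otimes,\infty}$ at most $2ML\sqrt{d/m}$. Applying (S.1) to the rearranged matrices, which are $p^2\times q^2$, gives

$$\mathbb P\big(\|\Xi_i\|_{\otimes,\infty}\ge14ML\delta\big)\le2d^2\cdot d^{-6},\qquad i=1,2.$$

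With probability at least $1-d^{-2}$, neither event occurs. Lemma 1 gives $\|\Delta'\Delta\|_{\otimes,1}\le2\|\Delta\|_{\otimes,1}$, and hence

$$|\tau(\Delta'\Delta\,\Xi_1)|+|\tau(\Delta'\Xi_2)|\le42ML\delta\,\|\Delta\|_{\otimes,1}\le\frac\mu2\|\Delta\|_{\otimes,1}. \tag{A.4}$$

Average (A.1) and (A.2) over $t$, and use (A.3) and (A.4). This proves (2.5) with

$$\Lambda=\frac1n\sum_{t=1}^n\Big\{2M(|R_t|_1+|R_{t-1}|_1)+2\kappa_1T_{M'}(U_t)+2\kappa_1\mathbb E_{t-2}|R_{t-1}|_1\Big\}+\Lambda_0,$$

$$\Lambda_0=\sup_{\Delta\in2\mathcal K}\Big|\frac1n\sum_{t=1}^n\langle b_t,\Delta Y_{t-1}\rangle\Big|.$$

*Step 4: the remainder.* Lemma 2 gives $|R_t|_1\le3T_L(X_t)+4Lr/m$. Comparing $U_t$ with $\psi_{M/4}(X_t)-\Phi\psi_{M/4}(X_{t-1})$ gives

$$T_{M'}(U_t)\le T_{M/4}(X_t)+T_{M/4}(X_{t-1}).$$

These two bounds account for the first three terms of (2.6).

Since $\mathbb E_{t-1}U_t=0$, we have $b_t=-\mathbb E_{t-1}(U_t-P_t)$, so $|b_t|_1\le\mathbb E_{t-1}T_{M'}(U_t)$. As $|\Delta Y_{t-1}|_\infty\le2L$, it follows that $\mathbb E\Lambda_0\lesssim L\bar T(M/4)$. This proves (2.6).

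Under conditional symmetry $b_t=0$, because $\psi_{M'}$ is odd.

In the i.i.d. case $b_t=b$ is constant, with $|b|_\infty\le M$ and $|b|_2\lesssim1$. Put $\bar X=n^{-1}\sum_{t=0}^{n-1}X_t$. Then

$$\Lambda_0\le2|b|_2|\bar X|_2+\frac{2M}n\sum_{t=0}^{n-1}|R_t|_1.$$

The second term has already been bounded. For the first, write $\bar X=\sum_h\Phi^h\big(n^{-1}\sum_tU_{t-h}\big)$. The $U_t$ are uncorrelated and $\|\Phi\|\le\rho$, so $\mathbb E|\bar X|_2\lesssim n^{-1/2}$. $\square$

### B Proof of Theorem 1

For an integer $s\ge0$, the matrix $\Phi_s=\sum_{j<s}C_0^jC_1$ has Kronecker rank at most $s$, and $\|\Phi-\Phi_s\|_{\otimes,1}\le\rho^s$.

Let $\Delta=\hat\Phi_{M,L}-\Phi$. Obtain $\Delta_2$ by projecting $\mathcal R(\Delta)$, on both sides, away from the singular spaces of $\mathcal R(\Phi_s)$, and put $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has Kronecker rank at most $2s$, and

$$\|\Delta_1\|_{\otimes,1}\le\sqrt{2s}\,\|\Delta\|_{\rm av},\qquad\|\Phi_s+\Delta_2\|_{\otimes,1}=\|\Phi_s\|_{\otimes,1}+\|\Delta_2\|_{\otimes,1}.$$

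Consequently

$$\|\Phi\|_{\otimes,1}-\|\hat\Phi_{M,L}\|_{\otimes,1}\le\|\Delta_1\|_{\otimes,1}-\|\Delta_2\|_{\otimes,1}+2\rho^s.$$

Since $\Phi\in\mathcal K$, on the event of Proposition 1 the definition (2.4) gives

$$\frac{\|\Delta\|_{\rm av}^2}{8\kappa}\le\frac32\mu\sqrt{2s}\,\|\Delta\|_{\rm av}+2\mu\rho^s+\Lambda.$$

Off that event $\|\Delta\|_{\rm av}\le2$, and its probability is at most $d^{-2}\le r/m$. So for every $s\ge0$,

$$\mathbb E\|\hat\Phi_{M,L}-\Phi\|_{\rm av}^2\lesssim s\mu^2+\mu\rho^s+\mathbb E\Lambda+r/m. \tag{B.1}$$

(i) Take $s=0$ and $L=M=M_j=2^jM_0$. By (2.6), the right side of (B.1) is $\lesssim M_j^2\varepsilon+M_j\bar T(M_j/4)$. For each $y\ge0$,

$$\sum_jM_j(y-M_j/4)_+\le y\sum_{j:M_j<4y}M_j\le8y^2.$$

Hence $\sum_jM_j\bar T(M_j/4)\lesssim1$. By convexity of the loss, the averaged estimator has risk

$$\lesssim4^J\varepsilon+1/J\lesssim1/\log(1/\varepsilon).$$

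(ii) Since $(y-a)_+\le y^2/a$, we have $\bar T(a)\lesssim1/a$. With $s=0$, the right side of (B.1) is

$$\lesssim ML\varepsilon+M/L+1/M+n^{-1/2}\lesssim\varepsilon^{1/4}.$$

(iii) Write $X_t=X_t^G+X_t^F$ according to the two parts of the innovation. Lemma 1 gives

$$|X_t^G|_\infty\le\kappa/(1-\rho)^2=M_0/4,\qquad\mathbb E|X_t^F|_1\le\eta/(1-\rho)^2.$$

By Lemma 2, $\bar T(M_0/4)\lesssim\eta$. Therefore

$$\mathbb E\Lambda\lesssim r/m+\eta. \tag{B.2}$$

Now take $s=\lceil\log(1/\delta)/\log(1/\rho)\rceil$ in (B.1). $\square$

### C Proof of Theorem 2

Define the normalized partial traces by $\tau_A(B\otimes A)=\tau(A)B$ and $\tau_B(B\otimes A)=\tau(B)A$. Both are contractions for $\|\cdot\|_{\rm av}$.

By Mirsky's inequality, moving the singular values of a matrix to the nearest points of an interval produces a nearest matrix with singular values in that interval. This operation therefore at most doubles the distance to any such matrix.

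(i) Put $e=\|\hat\Phi-\Phi\|_{\rm av}$. Since $\|\Theta\|\le2\kappa$, Step 1 gives $\|\hat\Theta-\Theta\|_{\rm av}\le8\kappa^2e$. By (3.1), $\|\Theta_2-\Theta\|_{\rm av}\le16\kappa^2e$.

Scale the true factors so that $\|A_1\|=\|B_1\|\le1$. The singular values of $A_1^{-1}$ and $B_1^{-1}$ then lie in $[1,\kappa]$. Since $\tau(B_0)=0$,

$$A_1^{-1}=\tau_B\{(B_1\otimes I)\Theta\}.$$

Replacing $\Theta$ by $\Theta_2$ on the right gives an element of $\mathcal A$. So $A_1^{-1}$ is within $O(e)$ of its orthogonal projection on $\mathcal A$, and this projection lies in the ball of radius $\kappa$. Since $\tau(A_0)=0$, the same holds for $B_1^{-1}$ and $\mathcal B$.

Some candidate in Step 3 is therefore within $O(e+n^{-1})$ of $C_1$. The matrix $C_0$ is admissible in Step 4, and $I-C_0=C_1\Theta$. Hence the returned pair satisfies

$$\|I-\hat C_0-\hat C_1\hat\Theta\|_{\rm av}\lesssim e+n^{-1}.$$

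Replace $\hat\Theta$ by $\Theta$ and apply Lemma 3.

(ii) Let $\Delta=(I-\check C_0)^{-1}\check C_1-\Phi$. Then $I-\check C_0-\check C_1\Theta=-(I-\check C_0)\Delta\Theta$, so Lemma 3 gives

$$\|\check C_0-C_0\|_{\rm av}+\|\check C_1-C_1\|_{\rm av}\lesssim\|\Delta\|_{\rm av}. \tag{C.1}$$

On the other hand,

$$\Delta=(I-\check C_0)^{-1}\{(\check C_0-C_0)\Phi+\check C_1-C_1\}.$$

Each $\check C_k-C_k$ has Kronecker rank at most two. By Lemma 1 and (C.1), $\|\Delta\|_{\otimes,1}\lesssim\|\Delta\|_{\rm av}$.

Now $\Phi+\Delta\in\mathcal K$ and $Q(\Phi+\Delta)\le Q(\Phi)$. On the event of Proposition 1, (2.5) yields $\|\Delta\|_{\rm av}^2\lesssim\mu^2+\Lambda$. The complementary event contributes $O(d^{-2})$. Apply (B.2) and (C.1). $\square$

### D Proof of Theorem 3

We use Fano's inequality in the following form. Let $\theta$ be uniform on $k$ models whose parameters are at mutual distance at least $a$, and let the information between $\theta$ and the data be at most $\mathcal I$. Then the minimax risk is at least

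$$\frac{a^2}4\Big(1-\frac{\mathcal I+\log2}{\log k}\Big).$$

Let $b$ be a power of two, and index the coordinates of $\mathbb R^b$ by binary vectors. For a pair $\omega=(u,v)$ of binary vectors, define the real Pauli matrix $W_\omega$ by

$$W_\omega e_x=(-1)^{v\cdot x}e_{x+u}.$$

These $b^2$ signed permutation matrices satisfy $\tau(W_\omega'W_{\omega'})=1\{\omega=\omega'\}$. They commute up to sign: $W_\theta W_\omega W_\theta'=\chi_\theta(\omega)W_\omega$ with $\chi_\theta(\omega)=\pm1$.

Let $\mathsf H$ be a Hadamard matrix of order $b$. Put

$$Z_\omega=W_\omega\mathsf H,\qquad B_\theta=\mathsf H'W_\theta\mathsf H/b.$$

Then $Z_\omega$ has entries $\pm1$ and operator norm $\sqrt b$, the matrix $B_\theta$ is orthogonal, and

$$W_\theta Z_\omega B_\theta'=\chi_\theta(\omega)Z_\omega. \tag{D.1}$$

Let $\pi_b$ be the uniform law on the matrices $\pm Z_\omega$. It has mean zero. Its covariance is the identity, because the $Z_\omega$ form an orthogonal basis with $\|Z_\omega\|_F^2=b^2$.

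**(i), the term $\log d/n$.** Take $b=d$, $S_t=0$ and $\beta^2=\min\{1/16,\log d/(4n)\}$. For each of the $d(d-1)$ labels $\theta=(u,v)$ with $u\ne0$, let

$$C_0=\beta B_\theta\otimes W_\theta,\qquad C_1=I/8.$$

Conditions 1 and 3 hold for these coefficients, and $W_\theta$ has zero diagonal. By (D.1),

$$\Phi Z_\omega=\phi_\theta(\omega)Z_\omega,\qquad\phi_\theta(\omega)=\frac1{8\{1-\beta\chi_\theta(\omega)\}}\le\frac16.$$

Let $X_t$ be the stationary Markov chain on $\{\pm Z_\omega\}$ that moves from $X=\pm Z_\omega$ as follows:

- to a fresh draw from $\pi_d$, with probability $1/2$;
- to $X$, with probability $1/4+\phi_\theta(\omega)/2$;
- to $-X$, with probability $1/4-\phi_\theta(\omega)/2$.

The law $\pi_d$ is invariant. The conditional mean of $X_t$ is $\Phi X_{t-1}$, and its conditional covariance is at least $I/2$. Hence $E_t=(I-C_0)X_t-C_1X_{t-1}$ is a martingale difference with $|E_t|_\infty\le2$ and conditional covariance at least $I/4$. So Condition 2 holds with $F_t=0$. The chain is bounded, so it has the causal representation of Condition 1.

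Compare each chain with the one having $\beta=0$. Since $|\phi_\theta-1/8|\le\beta/6$, the $\chi^2$-divergence of one transition is at most

$$(\beta/12)^2(16/5+16/3)\le\beta^2.$$

Thus $\mathcal I\le n\beta^2\le\frac14\log d$. Also $\log2\le\frac12\log d$ and $\log\{d(d-1)\}\ge\frac32\log d$, so the bracket in Fano's inequality is at least $1/2$.

Distinct values $C_0,\tilde C_0$ are at distance $\sqrt2\beta$. The corresponding transition matrices differ by

$$\tfrac18(I-C_0)^{-1}(C_0-\tilde C_0)(I-\tilde C_0)^{-1},$$

whose norm $\|\cdot\|_{\rm av}$ is at least $\beta/10$. Both risks are therefore at least a constant times $\beta^2$.

**(i), the term $r/d$.** Let $E_t$ be i.i.d. with law $\pi_d$, and take $C_0=0$ and $B_1=I$. Let $X_t$ be generated with $A_1=I/8$. Let $\tilde X_t$ be generated from the same innovations, with the signs of $r$ diagonal entries of $A_1$ reversed.

Then $S_t=\tilde X_t-X_t$ is adapted and vanishes outside $r$ rows. The first model with this pattern produces the same observations as the second model with no pattern. Their values of $\Phi=C_1$ are at squared distance $r/(16d)$, so the risk is at least $r/(64d)$.

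**(ii)** Take $b=d/2$. Let the $E_t$ be i.i.d., each made of four independent blocks with law $\pi_b$. Let $C_0=0$ and

$$A_1=\frac12\begin{pmatrix}0&0\\W_\theta&0\end{pmatrix},\qquad B_1=\begin{pmatrix}0&0\\B_\theta&0\end{pmatrix},$$

with $\theta$ uniform on all $b^2$ labels. Conditions 1 and 2 hold, and distinct transition matrices are at squared distance $1/8$.

Here $\Phi^2=0$, so $X_t=E_t+\Phi E_{t-1}$. By (D.1), given the innovations, the data depend on $\theta$ only through $n+1$ signs. Hence $\mathcal I\le(n+1)\log2\le\log b$. Since $b\ge4$, the bracket in Fano's inequality is at least $1/4$.

**(iii)** Let the $E_t$ be i.i.d. and uniform on the matrices $\pm d\,e_ie_j'$. Their covariance is the identity. Take $C_0=0$, $B_1=I$, and $A_1$ as in (ii) with $W_\theta$ replaced by a diagonal matrix of $d/2$ independent uniform signs.

Then $X_t=E_t+A_1E_{t-1}$ involves at most one of these signs. Even when the innovations are revealed, at least $d/4$ signs remain uniform given the data. Each contributes at least $1/(4d)$ to the risk, which is therefore at least $1/16$. $\square$

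### E Proofs of Lemmas 1–3

**Lemma 1.** The definition of $\mathcal K$ is invariant under transposition. For $\Psi=\sum_jB_j\otimes A_j$,

$$\Psi Y=(A_1,A_2,\dots)\,(I\otimes Y)\,(B_1,B_2,\dots)'.$$

Both block rows have norm at most one, which gives the case $a=\infty$. The case $a=1$ follows by duality. For $a=2$, the Cauchy–Schwarz inequality gives

$$|\langle Z,\Psi Y\rangle|\le\sum_j|A_j'Z|_2\,|YB_j'|_2\le|Z|_2|Y|_2.$$

For the claim about $\|\cdot\|_{\otimes,1}$, the singular value decomposition of $\mathcal R(H)$ reduces us to $H=B\otimes A$. In that case

$$\|\Psi H\|_{\otimes,1}\le\sum_j\|A_jA\|_{\rm av}\|B_jB\|_{\rm av}\le\|A\|_{\rm av}\|B\|_{\rm av}=\|H\|_{\otimes,1},$$

again by Cauchy–Schwarz. The product $H\Psi$ is treated in the same way.

Every Kronecker product of operator norm at most one lies in $\mathcal K$, as is seen by balancing its factors. The set $\mathcal K$ is closed and convex. The last two claims now follow from the Neumann series, since

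$$\sum_{j\ge0}\|C_0\|^j\|C_1\|\le\rho,\qquad\sum_{j\ge0}\|C_0\|^j\le(1-\rho)^{-1}.\qquad\square$$

**Lemma 2.** If $|Z|_\infty\le a$, Weyl's inequality shows that the $i$th scaled singular value of $Y-Z$ is at least $(y_i-a)_+$. Equality holds for $Z=\psi_a(Y)$. This proves the first claim.

Put $V=X+S$, $X^+=X-\psi_a(X)$ and $V^+=V-\psi_a(V)$. Weyl's inequality gives $v_{i+r}\le x_i$. So $V^+$ is a matrix of rank at most $r$ plus a matrix of $|\cdot|_1$-norm at most $T_a(X)$. Hence

$$D=\psi_a(X)-\psi_a(V)=V^+-S-X^+$$

is a matrix of rank at most $2r$ plus a matrix $D_2$ with $|D_2|_1\le2T_a(X)$.

The first $2r$ scaled singular values of $D$ are at most $2a$, and the remaining ones are dominated by those of $D_2$. Thus $|D|_1\le4ar/m+2T_a(X)$. Finally, $X-\psi_a(V)=X^++D$. $\square$

**Lemma 3.** Let $e$ be the norm on the right of the claimed inequality. Write $\approx$ for equality up to $O(e)$, in $\|\cdot\|_{\rm av}$ or in absolute value.

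Put $H=\tilde C_1C_1^{-1}=H_B\otimes H_A$, scaled so that $\|H_A\|=1$. Since $H$ and $H^{-1}$ are bounded, so are $H_A$, $H_B$ and their inverses. Scale the other factors so that $\|A_0\|=\|B_0\|$ and $\|\tilde A_0\|_{\rm av}=\|\tilde B_0\|_{\rm av}$. As $\tilde C_1\Theta=H(I-C_0)$,

$$H(I-C_0)\approx I-\tilde C_0,\qquad I-C_0\approx H^{-1}(I-\tilde C_0). \tag{E.1}$$

Put $h=\tau(H_A)$ and $g=\tau(H_AA_0)$. Apply $\tau_A$ to the first relation and multiply by $H_B^{-1}$. This gives

$$H_B^{-1}\approx hI-gB_0. \tag{E.2}$$

Apply $\tau_B$ to the second relation and multiply by $H_A$. Using (E.2) and $\tau(B_0)=\tau(\tilde B_0)=0$, we get

$$H_A\approx\tau(H_B^{-1})I-\tau(H_B^{-1}\tilde B_0)\tilde A_0\approx hI+g\,\tau(B_0\tilde B_0)\tilde A_0. \tag{E.3}$$

Multiply (E.3) by $A_0$ and take traces:

$$g\approx g\,\tau(B_0\tilde B_0)\,\tau(\tilde A_0A_0).$$

The product of the two traces has modulus at most $\|C_0\|_{\rm av}\|\tilde C_0\|_{\rm av}\le\rho<1$. Therefore $g\approx0$.

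Now (E.2) and (E.3) give $hH_B\approx I$ and $H_A\approx hI$, so $H\approx I$. Hence $\tilde C_1=HC_1\approx C_1$, and (E.1) gives $\tilde C_0\approx C_0$. $\square$
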